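# A Free System Level Parameterization of Time-Varying Linear Controllers under Arbitrary Sparsity and Delay Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system level parameterization of Wang, Matni and Doyle describes the stabilizing controllers of a linear plant by an affine space of closed loop responses. Under a sparsity or delay constraint on the controller, this description remains both complete and convex only if the constraint is quadratically invariant (QI). We obtain a complete and free parameterization without QI, for strictly proper discrete time plants, by admitting time-varying linear controllers. Given one stabilizing controller that obeys the constraint, we construct a bijection between all such controllers and a vector space of stable operators. The resulting implementation obeys the constraint, and is internally stable when no sensor is shared. The response is affine in the parameter exactly under QI. Otherwise we bound its distance from an affine function, with no small gain condition. For stable plants, or for finite delays, a convex program then solves the structured $\mathcal H_2$ problem with per-actuator gain budgets to within an explicit bound of the global optimum. We also give fixed-order and locally computable versions, each starting from a stabilizing controller of the required form.

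#### Preliminaries & Notation

Signals are indexed by $t\ge0$. A causal operator $X$ is a block lower triangular infinite matrix, with blocks $X[t,s]$ and block rows $X[t,\cdot]$. Its section $X_{\le T}$ is the submatrix for times $0,\dots,T$. We call $X$ *stable* if its induced $\ell_2$ norm $\|X\|=\sup_T\|X_{\le T}\|$ is finite. We also use the seminorm
$$\|X\|_2=\limsup_{T\to\infty}\,(T+1)^{-1/2}\|X_{\le T}\|_F,$$
which satisfies $\|XYW\|_2\le\|X\|\,\|Y\|_2\,\|W\|$. For linear time invariant (LTI) operators these are the $\mathcal H_\infty$ and $\mathcal H_2$ norms. The unit delay is $Z$.

## I. Introduction

A parameterization of all stabilizing controllers lets a designer search for performance without having to monitor stability. The Youla parameterization [2] does this with a free stable transfer matrix. The system level parameterization (SLP) of Wang, Matni and Doyle [1, Theorem 2] does it with the closed loop response itself, and supplies an internally stable implementation. Further closed loop parameterizations are classified in [3], and recent developments are surveyed in [4].

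In a distributed system, each sub-controller receives only some of the measurements, and receives them late. If this constraint is QI [5], all stabilizing controllers that obey it still have a convex description [1], [5], [6], and stable network realizations are available under further algebraic assumptions [7]. If it is not, the achievable responses form a nonconvex set [8].

Outside QI, the known descriptions give up either completeness or convexity. Localized constraints [1], QI subsets [9] and sparsity invariance [10] select convex subfamilies, which can be empty even when a structured stabilizing controller exists. Information relaxations [11] give lower bounds on the cost, and the finite horizon method of [12] changes the objective. The classical descriptions of all decentralized stabilizing controllers [13], [14] are complete, but their parameters must satisfy unimodularity conditions or quadratic equations. For constant structured gains, there are even topological obstructions to a convex reformulation [15].

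The Youla and system level constructions drive the parameter with a signal that does not depend on the parameter [4]. Our starting point is that less is needed: it suffices that the *covariance* of that signal be independent of the parameter. Any sub-controller can arrange this by whitening its own measurements in closed loop. The whitening filter depends on what the other sub-controllers do, but only on what they did earlier, so the definition is not circular.

Innovations are classical [16], as is their independence of the control law under partially nested information [17]. There is also a kinship with the parameterization of stable autoregressions by partial correlations [18]. We are not aware of an earlier use of policy-dependent innovations to parameterize structured stabilizing controllers.

### A. Contributions

We consider a strictly proper LTI plant and any pattern of finite or infinite delays for which a stabilizing linear controller is known. In this setting, we

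- parameterize all stabilizing linear controllers that obey the pattern, time-varying ones included, bijectively by a vector space (Theorem 1);
- give an implementation that obeys the pattern, and prove it internally stable when sensors are not shared;
- map *every* point of the affine space of [1] to a stabilizing structured controller, returning the controller of [1] whenever that controller obeys the pattern;
- bound the departure of the response from an affine function of the parameter, and show that it vanishes exactly under QI (Theorem 3 and Corollary 1);
- deduce a convex synthesis method with an a priori global suboptimality bound, under per-actuator gain budgets, for stable plants or finite delays (Theorem 5);
- give versions with fixed controller order and with local computation, given an initial stabilizing controller of that form (Theorems 2 and 4).

There are two costs. The controllers of Theorem 1 are in general time-varying, with growing memory. Also, outside QI the response is not affine in the parameter, which Corollary 1 shows to be unavoidable.

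### B. Paper Structure

Section II fixes the model and recalls the SLP. Section III constructs the parameterization. Section IV treats actuator constraints, QI and locality, and Section V treats synthesis. Section VI concludes.

## II. Preliminaries

### A. System Model

The plant is
$$x=ZAx+ZBu+\delta_x,\qquad y=Cx+\delta_y. \tag{1}$$
We index $\delta_x$ by the time at which it reaches the state, so $\delta_x[0]$ is the initial state. The map $G$ from $u$ to $y$ has impulse response $G[\ell]=CA^{\ell-1}B$, $\ell\ge1$.

A controller is a causal operator $K$, not necessarily stable, with $u=Ky$. Writing $\delta=(\delta_x,\delta_y)$, its *system response* is
$$\begin{bmatrix}x\\u\end{bmatrix}=\Phi\delta,\qquad \Phi=\begin{bmatrix}\Phi_x\\ \Phi_u\end{bmatrix}=\begin{bmatrix}R&N\\M&L\end{bmatrix}. \tag{2}$$
We call $K$ *stabilizing* if $\Phi$ is stable. For rational LTI controllers with stabilizable and detectable realizations, this is the usual internal stability [1], [3].

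### B. The System Level Parameterization

In our indexing, $R$ and $M$ are $z$ times their counterparts in [1]. Theorem 2 of [1] states that the responses of the stabilizing rational LTI controllers are exactly the solutions of
$$\begin{bmatrix}I-ZA&-ZB\end{bmatrix}\Phi=\begin{bmatrix}I&0\end{bmatrix},\qquad \Phi\begin{bmatrix}I-ZA\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix},\qquad \Phi\in\mathcal{RH}_\infty. \tag{3}$$
Each solution is achieved by $K=L-MR^{-1}N$, which has an internally stable implementation built from the four blocks.

### C. Structured Controllers

There are $n$ sub-controllers, with possibly vector-valued actions $u_1,\dots,u_n$. The scalar sample $y_j[s]$ reaches sub-controller $i$ at time $s+d_{ij}$, where $d_{ij}\in\{0,1,\dots,\infty\}$. No relation between the delays and the plant is assumed. Sparsity constraints are the case $d_{ij}\in\{0,\infty\}$.

Let $y^i[t]$ list the samples that reach sub-controller $i$ at time $t$, oldest first, with ties broken by sensor index. This puts all samples received by $i$ in a total order. We have $y^i=J_iy$, where $J_i$ is causal and its rows are distinct unit vectors. The subspace $\mathcal C$ of structured controllers consists of those of the form
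$$u_i=K_iy^i,\qquad K_i\text{ causal},\quad i=1,\dots,n. \tag{4}$$
It is QI if $KGK\in\mathcal C$ for all $K\in\mathcal C$.

**Assumption 1.** The subspace $\mathcal C$ contains a stabilizing controller.

Tests and constructions for decentralized stabilization are classical [19], [20]. By Lemma 7 in Appendix A, Assumption 1 yields a stabilizing $K^0\in\mathcal C$ that is itself stable and has finite memory. We fix such a $K^0$, with response $\Phi^0$. If $A$ is stable, we take $K^0=0$.

For any controller, put $q=u-K^0y$. Let $\Theta$ be the closed loop map $\delta\mapsto q$, with components $\Theta_i:\delta\mapsto q_i$. The signal $q$ enters the loop closed by $K^0$ as the state disturbance $ZBq$. Hence
$$\Phi=\Phi^0+\Psi\Theta,\qquad \Theta=\Omega(\Phi-\Phi^0), \tag{5}$$
with the stable operators
$$\Psi=\Phi^0\begin{bmatrix}ZB\\0\end{bmatrix}+\begin{bmatrix}0\\I\end{bmatrix},\qquad \Omega=\begin{bmatrix}-K^0C&I\end{bmatrix}.$$
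We write $\Psi_i$ for the columns of $\Psi$ acting on $q_i$, and $\Psi_{u,i}$ for their $u$-component.

## III. System Level Parameterization under Information Constraints

We first allow the sub-controllers unlimited memory, and then fix their orders.

### A. Arbitrary Sparsity and Delay Patterns

Let $K\in\mathcal C$, stabilizing or not, and let $H_i$ be the closed loop map $\delta\mapsto y^i$. The map $\delta_y\mapsto y$ is $I+CN$ with $N$ strictly causal, so the rows of $H_i$ are linearly independent. Gram–Schmidt orthonormalization, in the order of Section II-C, gives a unique factorization
$$H_i=S_iV_i. \tag{6}$$
Here $S_i$ is lower triangular with positive diagonal, and $V_i$ is causal with orthonormal rows. For unit white noise $\delta$, the signal $V_i\delta$ is the normalized innovation of $y^i$.

Define the *parameter* of $K$ to be $Q=(Q_1,\dots,Q_n)$, where
$$Q_i=(K_i-K_i^0)S_i. \tag{7}$$
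Let $\mathcal Q$ be the vector space of all tuples of stable causal operators of these dimensions.

**Theorem 1.** *For the plant (1) and any delays satisfying Assumption 1, the following hold.*

*(a) The map (7) is a bijection from the stabilizing controllers in $\mathcal C$ onto $\mathcal Q$. For each $T$, the sections $K_{\le T}$ and $Q_{\le T}$ are real analytic functions of each other.*

*(b) The response of the controller with parameter $Q\in\mathcal Q$ satisfies*
$$\Phi=\Phi^0+\sum_i\Psi_iQ_iV_i,\qquad \Theta_i\Theta_i^\top=Q_iQ_i^\top, \tag{8}$$
$$\|\Omega\|^{-1}\max_i\|Q_i\|\le\|\Phi-\Phi^0\|\le\|\Psi\|\Big(\sum_i\|Q_i\|^2\Big)^{1/2}. \tag{9}$$

*(c) With $D_i$ the diagonal of $S_i$, this controller is implemented by*
$$r_i=D_i^{-1}\big(y^i-(S_i-D_i)r_i\big),\qquad u_i=K_i^0y^i+Q_ir_i. \tag{10}$$
*If no sensor reaches two sub-controllers, all blocks in (10) are stable and the implementation is internally stable.*

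*(d) Let $\Phi^\star$ be any solution of (3), and put $W=\Omega(\Phi^\star-\Phi^0)$. The recursion*
$$Q_i[t,s]=W_i[t,\cdot]\,V_i[s,\cdot]^\top,\qquad s\le t, \tag{11}$$
*defines an element of $\mathcal Q$, and hence a stabilizing controller in $\mathcal C$. If $L^\star-M^\star(R^\star)^{-1}N^\star$ lies in $\mathcal C$, it is the controller obtained.*

The implementation (10) is evaluated by forward substitution and uses only the measurements delivered to sub-controller $i$. Part (d) contains the correspondence of [1, Theorem 2] as the case in which all delays are zero. For general delays, it retracts the whole affine space (3) into the structured responses, and reaches every structured stabilizing rational LTI controller.

We begin the proof with a statement that does not involve stability.

**Lemma 1.** *The map (7) is a bijection from $\mathcal C$ onto all tuples of causal operators, and is real analytic on sections in both directions. Moreover, $\Theta_i=Q_iV_i$ and $\|\Theta_i\|=\|Q_i\|$, where both sides may be infinite.*

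*Proof.* The samples that arrive by time $t$ depend only on actions taken before $t$. Thus $(H_i)_{\le t}$, $(S_i)_{\le t}$ and $(V_i)_{\le t}$ are determined by $K_{\le t-1}$. At $t=0$ they do not depend on $K$. Block row $t$ of (7) is equivalent to
$$K_i[t,\cdot]=K_i^0[t,\cdot]+Q_i[t,\cdot]\,\big((S_i)_{\le t}\big)^{-1}. \tag{12}$$
By induction on $t$, each $Q$ determines exactly one $K\in\mathcal C$. Every step consists of polynomial operations, a Cholesky factorization of a positive definite matrix, and an inversion. These are real analytic.

Finally, $\Theta_i=(K_i-K_i^0)H_i=Q_iV_i$. Since $V_i$ is causal, its sections have orthonormal rows. Therefore $(\Theta_i)_{\le T}(\Theta_i)_{\le T}^\top=(Q_i)_{\le T}(Q_i)_{\le T}^\top$ for every $T$, and the norms agree. ∎

#### Necessity

**Lemma 2.** *If $K\in\mathcal C$ is stabilizing, then $Q\in\mathcal Q$ and the first inequality in (9) holds.*

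*Proof.* By Lemma 1 and (5), $\|Q_i\|=\|\Theta_i\|\le\|\Omega\|\,\|\Phi-\Phi^0\|<\infty$. ∎

#### Sufficiency

**Lemma 3.** *For every $Q\in\mathcal Q$, the controller (12) is stabilizing, and (8) and the second inequality in (9) hold.*

*Proof.* Lemma 1 gives $\|\Theta\|^2\le\sum_i\|\Theta_i\|^2=\sum_i\|Q_i\|^2$. The claims follow from (5), $\Theta_i=Q_iV_i$ and $V_iV_i^\top=I$. ∎

This proves (a) and (b). For (c), the first equation of (10) says $S_ir_i=y^i$, so (10) implements (12). To test internal stability, we perturb it to
$$S_ir_i=y^i+\delta_{r_i},\qquad u_i=K_i^0y^i+Q_ir_i+\delta_{u_i}.$$
Once the blocks are known to be stable, a perturbation on any other link can be moved to these two places through stable operators.

**Lemma 4.** *Let $Q\in\mathcal Q$, and suppose that no sensor reaches two sub-controllers. Then $S_i$, $D_i$ and $D_i^{-1}$ are stable, and so is the map $(\delta_x,\delta_y,\delta_u,\delta_r)\mapsto(x,y,u,r)$.*

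*Proof.* We have $\|D_i\|\le\|S_i\|=\|H_i\|<\infty$.

Consider a sample $y_j[s]$ that reaches $i$ at time $t$. Since no other sub-controller sees it, $\delta_{y,j}[s]$ does not affect the state before time $t+1$. Its coefficient is therefore one in this sample's row of $H_i$, and zero in all earlier rows. That row has distance at least one from the span of the earlier rows. These distances are the entries of $D_i$, so $\|D_i^{-1}\|\le1$.

Next, $J_iJ_i^\top=I$, and $J_iJ_k^\top=0$ for $k\ne i$. Put
$$e_i=\delta_{u_i}-K_i^0\delta_{r_i},\qquad \delta'=\Big(\delta_x+ZBe,\ \ \delta_y+\sum_iJ_i^\top\delta_{r_i}\Big),\qquad y'=Cx+\delta_y'.$$
Then $S_ir_i=J_iy'$ and $u_i-e_i=K_iJ_iy'$. So $(x,u-e)$ is the unperturbed closed loop trajectory for the disturbance $\delta'$. It follows that $(x,u-e)=\Phi\delta'$ and $r_i=V_i\delta'$. Both $e$ and $\delta'$ depend boundedly on the perturbations, and $\|V_i\|\le1$. ∎

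**Remark 1.** A shared sensor can be split by repeating its row of $C$ once per recipient. If the resulting plant satisfies Assumption 1, Theorem 1 parameterizes and stably implements exactly those controllers that tolerate a separate perturbation on each delivered copy. Some restriction of this kind is needed. If two sub-controllers must each reproduce the same unstable mode from a common sensor, the difference of their copies is uncontrollable.

**Lemma 5.** *Statement (d) of Theorem 1 holds.*

*Proof.* The section $(V_i)_{\le t}$ is determined by $Q_{\le t-1}$, so (11) is a valid recursion. We have $W=\Phi_u^\star-K^0(C\Phi^\star_x+[0\ \ I])$. Since $\Phi^\star\in\mathcal{RH}_\infty$ and $K^0$ is stable with finite memory, $\|W_i[t,\sigma]\|\le c\rho^{t-\sigma}$ for some $c$ and $\rho<1$.

The rows of $V_i[s,\cdot]$ are orthonormal and supported on times up to $s$. Hence
$$\|Q_i[t,s]\|\le\sum_{\sigma\le s}c\rho^{t-\sigma}\le\frac{c\rho^{t-s}}{1-\rho}.$$
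Summing over block diagonals gives $\|Q_i\|\le c/(1-\rho)^2$.

Now suppose that $K^\star=L^\star-M^\star(R^\star)^{-1}N^\star\in\mathcal C$. Its response is $\Phi^\star$, so $W_i=Q_i^\star V_i^\star$ by (5) and Lemma 1. By orthonormality, $Q^\star$ satisfies (11). The recursion has only one solution, so $Q=Q^\star$. ∎

#### Summary

Lemmas 1–5 prove Theorem 1. The sub-controllers may choose their stable parameters independently and of any size. Every choice gives a stabilizing structured controller, and every such controller arises exactly once.

### B. Controllers of Fixed Order

Append to the plant its finite delay lines and, for each sub-controller, a register that it alone writes and reads. Controllers with prescribed state dimensions then become memoryless. It therefore suffices to treat
$$u_i[t]=F_i[t]y^i[t],\qquad y^i[t]=C_ix[t]+\delta_y^i[t],$$
where $y^i[t]$ is a subvector of $y[t]$.

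Let $F[t]$ be the assembled gain, $A_t=A+BF[t]C$, and $\Gamma(t,s)=A_{t-1}\cdots A_s$. Call $F$ *admissible* if it is bounded and $\|\Gamma(t,s)\|\le c\rho^{t-s}$ for all $t\ge s$, with some $c$ and $\rho<1$. Given an admissible $F^0$, set $P[0]=I$ and
$$\begin{aligned}\Sigma_i[t]&=I+C_iP[t]C_i^\top,\\ F_i[t]&=F_i^0[t]+Q_i[t]\,\Sigma_i[t]^{-1/2},\\ P[t+1]&=A_tP[t]A_t^\top+I+BF[t]F[t]^\top B^\top.\end{aligned} \tag{13}$$
The cost of one step does not grow with $t$.

**Theorem 2.** *Let $F^0$ be admissible.*

*(a) The recursion (13) is a bijection from the bounded sequences $(Q_i[t])$ onto the admissible gain sequences.*

*(b) Suppose that $F^0$ is constant. For every constant $Q$, the update of $P$ in (13) has a fixed point $P\succeq I$. Each such fixed point gives a constant stabilizing gain, and every constant stabilizing gain arises in this way.*

*Proof.* Take $\delta$ to be unit white noise. Then $P[t]$ and $\Sigma_i[t]$ are the covariances of $x[t]$ and $y^i[t]$. With $q_i[t]=(F_i[t]-F_i^0[t])y^i[t]$, we have $\mathbb E|q_i[t]|^2=\|Q_i[t]\|_F^2$ and
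$$x[t+1]=(A+BF^0[t]C)x[t]+Bq[t]+BF^0[t]\delta_y[t]+\delta_x[t+1]. \tag{14}$$

(a) Since $P[t]$ depends only on earlier gains, $F$ and $Q$ determine each other. If $F$ is admissible, then $P$ is bounded, and so is $Q$.

Conversely, let $Q$ be bounded. Then $F$ is bounded because $\Sigma_i[t]\succeq I$. Minkowski's inequality and the admissibility of $F^0$, applied to (14), give $I\preceq P[t]\preceq\beta I$ for some $\beta>1$. Hence $A_tP[t]A_t^\top\preceq P[t+1]-I\preceq(1-\beta^{-1})P[t+1]$, and
$$\Gamma(t,s)\Gamma(t,s)^\top\preceq\Gamma(t,s)P[s]\Gamma(t,s)^\top\preceq\beta(1-\beta^{-1})^{t-s}I. \tag{15}$$

(b) Put $A^0=A+BF^0C$. Choose $X\succ0$ and $\lambda\in(0,1)$ with $(A^0)^\top XA^0\preceq\lambda^2X$, and let $\nu(P)=(\operatorname{tr}XP)^{1/2}$. By (14), the update $P\mapsto P^+$ satisfies $\nu(P^+)\le\lambda\nu(P)+c$, with $c$ independent of $P$. For large $b$, it therefore maps the compact convex set $\{P\succeq I:\nu(P)\le b\}$ continuously into itself. Brouwer's theorem gives a fixed point.

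At a fixed point, the last line of (13) is a Lyapunov equation that proves stability. Conversely, a constant stabilizing gain and its stationary covariance solve (13) with $Q_i=(F_i-F_i^0)\Sigma_i^{1/2}$. ∎

We do not claim that the fixed point is unique, so (b) is consistent with the obstructions in [15].

**Example 1.** Let $A=0$, $B=I$ and $C=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, with a diagonal controller and $F^0=0$. This constraint is not QI. The constant stabilizing gains form the nonconvex region $|F_1F_2|<1$. At a fixed point of (13), $P_{ii}=1+Q_i^2$, and so
$$F_1=\frac{Q_1}{\sqrt{2+Q_2^2}},\qquad F_2=\frac{Q_2}{\sqrt{2+Q_1^2}}.$$
These formulas map the whole plane onto that region.

## IV. System Level Constraints

We now ask which properties of the response can be expressed through the parameter. Sections IV-A to IV-C use the setting of Theorem 1.

### A. Actuator Constraints

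For every stable causal weight $X$, Lemma 1 gives
$$\|X\Theta_i\|=\|XQ_i\|,\qquad \|X\Theta_i\|_2=\|XQ_i\|_2.$$
Weighted gain and variance bounds on each $q_i$ are therefore exactly convex in $Q$, for every delay pattern. When $A$ is stable, $q_i=u_i$. In that case the structured stabilizing controllers that meet a prescribed gain bound at each actuator correspond to a product of norm balls.

### B. Beyond QI

In (8), the only non-affine dependence on $Q$ is through $V_i$. Let $\bar H_i=\bar S_i\bar V_i$ be the factorization (6) for the open loop $K=0$. It is defined even if $A$ is unstable. Put
$$\bar\Phi(Q)=\Phi^0+\sum_i\Psi_iQ_i\bar V_i,$$
which is affine in $Q$.

Let $G_{jk}[\ell]$ be the block of $G[\ell]$ from $u_k$ to $y_j$. Define an LTI operator $\Delta_i$ from $u$ to $y$ by
$$(\Delta_i[\ell])_{jk}=\begin{cases}G_{jk}[\ell]&\text{if }d_{im}>d_{ij}+\ell+d_{km}\text{ for some sensor }m,\\0&\text{otherwise.}\end{cases} \tag{16}$$
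It retains the paths along which a measurement can reach sub-controller $i$ through the plant sooner than through the network. These are the paths that fail the delay test for QI in [21]. The operator $\Delta_i$ is stable if $A$ is stable, and has a finite impulse response (FIR) if all delays are finite.

**Theorem 3.** *For every $K\in\mathcal C$, every $i$ and every $T$,*
$$\|(V_i-\bar V_i)_{\le T}\|_F\le2\,\|(\Delta_i\Phi_u)_{\le T}\|_F. \tag{17}$$
*Suppose further that Assumption 1 holds, that the $\Delta_i$ are stable, and that $\|Q_i\|\le\gamma_i$ for all $i$. Then $\|\Phi-\bar\Phi(Q)\|_2\le\varepsilon$, where*
$$\varepsilon=2\|\Psi\|\Big(\sum_i\gamma_i^2\eta_i^2\Big)^{1/2},\qquad \eta_i=\|\Delta_i\Phi_u^0\|_2+\sum_k\gamma_k\|\Delta_i\Psi_{u,k}\|_2. \tag{18}$$

The constant in (17) does not depend on the plant, the controller, the horizon or the number of sub-controllers. The proof rests on a perturbation bound for orthonormalization that involves no condition number. It is a matrix form of Talagrand's argument for the Gaussian transportation inequality [22], combined with data processing for relative entropy.

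**Lemma 6.** *Let $\bar V$ be a finite matrix with orthonormal rows, and let $E$ be nilpotent. Write $\bar V(I+E)=\Lambda V$, where $\Lambda$ is lower triangular with positive diagonal and $V$ has orthonormal rows. Then $\|V-\bar V\|_F\le2\|E\|_F$.*

*Proof.* The function $\varphi(s)=s-1-\log s$ is convex and nonnegative. Put $X=(I+E)(I+E)^\top$. Nilpotency gives $\det X=1$ and $\operatorname{tr}E=0$. Hence $\operatorname{tr}\varphi(X)=\|E\|_F^2$.

Let $e_a$ be orthonormal eigenvectors of $\Lambda\Lambda^\top=\bar VX\bar V^\top$. The vectors $v_a=\bar V^\top e_a$ are orthonormal. By Jensen's inequality and $\varphi(X)\succeq0$,
$$\operatorname{tr}\varphi(\Lambda\Lambda^\top)=\sum_a\varphi(v_a^\top Xv_a)\le\sum_av_a^\top\varphi(X)v_a\le\|E\|_F^2.$$
On the other hand, $\log s\le s-1$ gives
$$\operatorname{tr}\varphi(\Lambda\Lambda^\top)=\sum_{a>b}\Lambda_{ab}^2+\sum_a\big(\Lambda_{aa}^2-1-2\log\Lambda_{aa}\big)\ge\|\Lambda-I\|_F^2.$$
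The claim follows from $V-\bar V=(I-\Lambda)V+\bar VE$. ∎

*Proof of Theorem 3.* We have $H_i=\bar H_i+J_iG\Phi_u$. Consider a sample $y_j[s]$ received by $i$, and a term $G_{jk}[\ell]u_k[s-\ell]$ of it that is not retained in $\Delta_i$.

The action $u_k[s-\ell]$ is a linear combination of samples $y_m[\sigma]$ with $\sigma+d_{km}\le s-\ell$. For each of these,
$$\sigma+d_{im}\le\sigma+d_{ij}+\ell+d_{km}\le s+d_{ij},\qquad \sigma<s.$$
So each reaches $i$ no later than $y_j[s]$ and is strictly older. It therefore precedes $y_j[s]$ in the order of sub-controller $i$.

It follows that $J_i(G-\Delta_i)\Phi_u=U_iH_i$ for a strictly lower triangular $U_i$. Since $\bar H_i=J_i\,[\,C(I-ZA)^{-1}\ \ I\,]$,
$$(I-U_i)H_i=\bar H_i+J_i\Delta_i\Phi_u=\bar H_i(I+E_i),\qquad E_i=\begin{bmatrix}0\\ \Delta_i\Phi_u\end{bmatrix}.$$
Thus $\bar V_i(I+E_i)=\Lambda_iV_i$, where $\Lambda_i=\bar S_i^{-1}(I-U_i)S_i$ is lower triangular with positive diagonal. The operator $E_i$ is strictly causal, so its sections are nilpotent. Lemma 6, applied to sections, gives (17).

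By (8), $\Phi_u=\Phi_u^0+\sum_k\Psi_{u,k}Q_kV_k$, so $\|\Delta_i\Phi_u\|_2\le\eta_i$. Hence $\|Q_i(V_i-\bar V_i)\|_2\le2\gamma_i\eta_i$. Stacking these operators and multiplying by $\Psi$ gives (18). ∎

### C. Quadratically Invariant Constraints

**Corollary 1.** *Under Assumption 1, the following are equivalent:*

1. *Every $\Delta_i$ is zero.*
2. *$\Phi=\bar\Phi(Q)$ for all $Q\in\mathcal Q$.*
3. *The responses of the stabilizing controllers in $\mathcal C$ form a convex set.*
4. *$\mathcal C$ is QI.*

The relations among 1, 3 and 4 are versions of known results [5], [8], [21]. Statement 2 adds that our parameterization is affine whenever any complete parameterization can be.

*Proof.* Statement 1 implies 2 by (17), and 2 implies 3 by Theorem 1(a).

Assume 3, and fix $K\in\mathcal C$ and $T$. Setting the rows of its parameter to zero after time $T$ gives a stabilizing controller in $\mathcal C$ with the same section. The same applies to the zero controller. Working on sections, put $L=K(I-GK)^{-1}$. By convexity, $\theta L$ is achieved within $\mathcal C$ for $0\le\theta\le1$. The controller that achieves it is $\theta K(I-(1-\theta)GK)^{-1}$, whose derivative at $\theta=1$ is $K-KGK$. As $T$ was arbitrary, 4 follows.

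Finally, suppose that $G_{jk}[\ell]\ne0$ and $d_{im}>d_{ij}+\ell+d_{km}$. Let $K\in\mathcal C$ have just two nonzero entries. One maps $y_m[0]$ to a component of $u_k[d_{km}]$ on which $G_{jk}[\ell]$ is nonzero. The other maps $y_j[d_{km}+\ell]$ to $u_i[t]$, where $t=d_{km}+\ell+d_{ij}$. Then $KGK$ has a nonzero entry from $y_m[0]$ to $u_i[t]$, although $t<d_{im}$. So 4 implies 1. ∎

### D. Localized Computation

The recursion (13) uses a global covariance. We now replace it by a locally computable upper bound.

In the setting of Section III-B, let $x=(x_1,\dots,x_n)$ be distributed over a graph. Assume that the blocks $A_{ij}$, $B_{ij}$ and $(C_i)_j$ vanish unless $i$ and $j$ are equal or adjacent. Let $F^0$ be constant and stabilizing, with $A^0=A+BF^0C$. Choose $b_0$ such that $\mathbb E|x_j[t]|^2\le b_0^2$ for all $j,t$ under $F^0$ and unit white noise. Choose $b_1>0$ with
$$b_1\ge\sum_{\ell\ge0}\max_i\sum_j\big\|\big((A^0)^\ell B\big)_{ij}\big\|.$$

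Fix $\tau\ge1$ and $\gamma>0$, and put $b=b_0+b_1\gamma$. For $t<\tau$, let $\hat\Sigma_i[t]=\Sigma_i[t]$. For $t\ge\tau$, let $\Sigma_i^\tau[t]$ be the covariance that $y^i[t]$ would have if $x[t-\tau]$ were zero, and set
$$\mu_i[t]=\sum_j\big\|\big(C_i\Gamma(t,t-\tau)\big)_j\big\|,\qquad \hat\Sigma_i[t]=\Sigma_i^\tau[t]+b^2\mu_i[t]^2I.$$
Define the gains by
$$F_i[t]=F_i^0+Q_i[t]\,\hat\Sigma_i[t]^{-1/2}. \tag{19}$$
Each $A_t$ couples nodes at distance at most two. Apart from the constant $b$, (19) therefore needs only the model and the last $\tau$ gains within $2\tau+1$ hops of node $i$.

**Theorem 4.** *In this setting, the following hold.*

*(a) If $\|Q_i[t]\|_F\le\gamma$ for all $i,t$, then the gain (19) is admissible and $\mathbb E|x_j[t]|^2\le b^2$ for all $j,t$.*

*(b) Every admissible $F$ arises in this way for suitable $\tau$ and $\gamma$. Specifically, suppose that $\|F_i[t]-F_i^0\|_F\le\kappa$ and $\|\Sigma_i[t]\|\le\sigma^2$ for all $i,t$. It suffices that $2\kappa b_1\mu_i[t]\le1$ for all $i$ and $t\ge\tau$, and that $\gamma\ge2\kappa\sigma+b_0/b_1$.*

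*Proof.* (a) We show by induction that $\mathbb E|q_i[t]|^2\le\gamma^2$. Suppose that this holds before time $t$. Then (14) and Minkowski's inequality give $\mathbb E|x_j[s]|^2\le b^2$ for all $s\le t$.

For $t\ge\tau$, the contribution of $x[t-\tau]$ to $y^i[t]$ is uncorrelated with the remainder, and has second moment at most $b^2\mu_i[t]^2$. Hence $\Sigma_i[t]\preceq\hat\Sigma_i[t]$, which also holds for $t<\tau$. Thus $\mathbb E|q_i[t]|^2\le\|Q_i[t]\|_F^2\le\gamma^2$, completing the induction.

Now $P$ is bounded, and $F$ is bounded because $\hat\Sigma_i[t]\succeq I$. So (15) applies.

(b) A suitable $\tau$ exists because $\Gamma$ decays exponentially. Compute $\hat\Sigma_i[t]$ from $F$, and put $Q_i[t]=(F_i[t]-F_i^0)\hat\Sigma_i[t]^{1/2}$. Then (19) reproduces $F$. Since $\Sigma_i^\tau[t]\preceq\Sigma_i[t]$, and reading $\mu_i[t]=0$ for $t<\tau$,
$$\|Q_i[t]\|_F\le\kappa(\sigma+b\mu_i[t])\le\kappa\sigma+\frac{b_0}{2b_1}+\frac\gamma2\le\gamma.\qquad∎$$

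The size of the network enters only through the stated constants and the decay of $\mu_i$. The closed loop response is not required to have bounded spatial support.

## V. System Level Synthesis

### A. General Formulation

We return to the setting of Theorem 1. Let $g$ be a nonnegative convex functional on stable operators, with $|g(\Phi)-g(\Phi')|\le c_g\|\Phi-\Phi'\|_2$. The main example is the $\mathcal H_2$ cost
$$g(\Phi)=\left\|\begin{bmatrix}C_1&D_{12}\end{bmatrix}\Phi\begin{bmatrix}ZB_1\\D_{21}\end{bmatrix}+D_{11}\right\|_2, \tag{20}$$
whose constant matrices are the usual performance data, named as in [1]. Consider the structured problem
$$J^\star=\inf\big\{g(\Phi):K\in\mathcal C\text{ stabilizing},\ \|\Theta_i\|\le\gamma_i\text{ for all }i\big\} \tag{21}$$
and the convex program
$$\bar J=\inf\big\{g(\bar\Phi(Q)):Q\in\mathcal Q,\ \|Q_i\|\le\gamma_i\text{ for all }i\big\}. \tag{22}$$
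Every stabilizing controller in $\mathcal C$ is feasible for (21) with some budgets $\gamma_i$.

**Theorem 5.** *Let Assumption 1 hold, and let the $\Delta_i$ be stable, as is the case if $A$ is stable or all delays are finite. Let $\varepsilon$ be given by (18). Then (7) is a bijection between the feasible sets of (21) and (22), and $|J^\star-\bar J|\le c_g\varepsilon$. If $Q$ is feasible and within $\alpha$ of optimal for (22), its controller satisfies*
$$g(\Phi)\le J^\star+\alpha+2c_g\varepsilon.$$

*Proof.* The feasible sets correspond by Theorem 1(a) and $\|\Theta_i\|=\|Q_i\|$. At corresponding points, the objectives differ by at most $c_g\varepsilon$, by Theorem 3. This gives the first bound, and then $g(\Phi)\le\bar J+\alpha+c_g\varepsilon\le J^\star+\alpha+2c_g\varepsilon$. ∎

Under QI we have $\varepsilon=0$, and the synthesis is exact. Otherwise the bound may be large, but stability, the information constraint and the budgets still hold exactly.

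### B. Fully Decentralized Control

Let $A$ be stable, and let each sub-controller see only its own sensors, without delay. Let $G^{ik}$ be the transfer matrix from $u_k$ to the sensors of $i$. Then $\Delta_i$ consists of the blocks $G^{ik}$ with $k\ne i$. With a common budget $\gamma$,
$$\varepsilon=2\|\Psi\|\gamma^2\Big(\sum_i\Big(\sum_{k\ne i}\|G^{ik}\|_2\Big)^2\Big)^{1/2}.$$
The couplings enter through their $\mathcal H_2$ norms, and there is no condition on their peak gains. The bound therefore also covers couplings that are strong in a narrow frequency band or on a few links, where a small gain argument can fail.

### C. Computation

The program (22) is infinite dimensional. For stable $A$ and the cost (20), Lemma 8 in Appendix B shows that time invariant FIR parameters approach its infimum. For each FIR horizon, the restricted problem is a finite semidefinite program by the bounded real lemma. The controller is then generated by (12), and its first $T$ steps take a number of arithmetic operations and square roots that is polynomial in $T$ and the dimensions.

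## VI. Conclusion

Normalizing each sub-controller's measurements in closed loop gives a free and complete parameterization of the stabilizing time-varying linear controllers, for any sparsity or delay pattern that admits one. The parameterization is affine exactly under QI. Outside QI, its departure from an affine map is controlled by the plant paths that outrun the network. For stable plants or finite delays, this yields convex synthesis under gain budgets with a global suboptimality bound. We have not determined when a time invariant parameter produces an asymptotically time invariant controller.

## Appendix A: A Stable Base Controller

**Lemma 7.** *Under Assumption 1, $\mathcal C$ contains a stabilizing controller that is periodic, stable and of finite memory.*

*Proof.* Let $K\in\mathcal C$ be stabilizing. The first block column of $R$ is square summable, so $\|R[T,0]\|<1$ for some $T\ge1$. Let $K^0$ be block diagonal in time, with every block equal to $K_{\le T-1}$. That is, restart $K$ every $T$ steps. This operator is periodic, stable and of finite memory. It lies in $\mathcal C$ because the constraint depends only on time differences.

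Under $K^0$, we have $x[(k+1)T]=R[T,0]\,x[kT]+v_k$, where $v_k$ is a fixed linear function of $\delta[kT],\dots,\delta[(k+1)T]$. So $\delta\mapsto(x[kT])_k$ is bounded on $\ell_2$. Within each period, $x$ and $u$ are fixed linear functions of $x[kT]$ and that period's disturbances. Hence the response is stable. ∎

## Appendix B: Time Invariant FIR Parameters

**Lemma 8.** *If $A$ is stable and $g$ is given by (20), the value of (22) is unchanged when the $Q_i$ are restricted to be time invariant and FIR, of arbitrary horizon.*

Here a sensor whose first sample has not yet arrived is represented by a zero row of $\bar V_i$, and the corresponding column of $Q_i$ is ignored.

*Proof.* We first replace $\bar V_i$ by a time invariant operator. On two-sided time, let $H_i^\infty$ be the open loop LTI map $\delta\mapsto y^i$. It is stable, and its $\delta_y$ columns give $H_i^\infty(H_i^\infty)^\top\succeq I$. Let $V_i^\infty$ consist of the normalized residuals of its rows with respect to the closed span of all earlier rows. This operator is causal and LTI, with orthonormal rows.

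Fix a row $h$ of $H_i^\infty$ at time zero. Let $H_-$ be the matrix of earlier rows. The residual $e$ of $h$ is the unique vector of least norm of the form $h-cH_-$ with $c\in\ell_2$. Let $\Pi_t$ set the columns before time $-t$ to zero. For large $t$, the corresponding residual for $\bar H_i$ at time $t$ is, after a shift, the vector of least norm of the form $e_t=(h-c_tH_-)\Pi_t$. We may take $c_t$ supported on samples generated at or after time $-t$.

Then $|e_t|\le|e\Pi_t|\le|e|$. Also $|c_t|\le|e_t|$, because the entries of $-c_t$ reappear among the $\delta_y$ coordinates of $e_t$. Every weak limit point of $e_t$ is thus of the form $h-cH_-$ and has norm at most $|e|$, so it equals $e$. Hence $e_t\to e$ in norm, and $\|\bar V_i-V_i^\infty\|_2=0$. As $K^0=0$, it follows that
$$g(\bar\Phi(Q))=\Big\|X+\sum_iY_iQ_iX_i\Big\|_2$$
for fixed stable causal LTI operators $X$, $Y_i$ and $X_i$.

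Next we average over time. Extend a feasible $Q$ by zero to two-sided time, and put $Q^{(\tau)}[t,s]=Q[t+\tau,s+\tau]$. Let $f(Q)$ be block row zero of $X+\sum_iY_iQ_iX_i$ on two-sided time. The parts of row $t$ of $X$ and $X_i$ that lie in negative-time columns tend to zero in norm as $t\to\infty$. Therefore
$$\limsup_{T\to\infty}\frac1{T+1}\sum_{\tau=0}^T\|f(Q^{(\tau)})\|_F^2=g(\bar\Phi(Q))^2.$$

The averages of $Q^{(0)},\dots,Q^{(T)}$ obey the budgets, so they have a limit point $Q^\infty$ in the weak operator topology. It is causal and time invariant, and it obeys the budgets. The map $f$ is affine and weakly continuous. Convexity and weak lower semicontinuity of the norm give $\|f(Q^\infty)\|_F\le g(\bar\Phi(Q))$, and the left side is the cost of $Q^\infty$.

Finally, the Fejér means of $Q^\infty$ are FIR, obey the same budgets, and converge to $Q^\infty$ in $\mathcal H_2$. Their costs therefore converge to that of $Q^\infty$. ∎
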